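# On the extremes of Pitman–Yor and Dirichlet process mixtures: Series tests and max-domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract** Extreme value methods presuppose that the underlying distribution lies in a max-domain of attraction. For the random distributions of Bayesian nonparametrics, existing theory provides tail envelopes, which cannot decide whether this is so. We solve the problem for Pitman–Yor mixtures with positive discount, arbitrary centering measure, and kernels ordered by hazard rate. Such a mixture lies in a domain of attraction if and only if an explicit deterministic distribution does and a family of series converges. For unordered kernels this test remains sufficient, and a weaker form of it is necessary. For Dirichlet and hierarchical Dirichlet location mixtures we obtain an exact moment criterion, under a regularity condition on the kernel. In particular, a Dirichlet location mixture of normals has an extreme value limit exactly when the right tail of its centering measure has a finite second moment. Finally, for any infinite sequence of positive weights independent of iid atoms, neither the random measure itself nor its normal mixture with normal–inverse-gamma centering lies in any domain of attraction. These conclusions hold almost surely, and in dominated mixture models they also hold under the posterior.

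**Keywords** Dirichlet process, Generalized Pareto distribution, Max-domain of attraction, Mixture model, Pitman–Yor process, Species sampling process

## 1 Introduction

Return levels, generalized Pareto approximations and the extreme value index all rest on the assumption that the distribution of the data belongs to a max-domain of attraction (de Haan and Ferreira 2006). When that distribution receives a nonparametric prior, it is natural to ask whether the prior gives this assumption any probability.

Work on the tails of random probability measures has concentrated on a different question, namely their size. Doss and Sellke (1982) found envelopes for the Dirichlet process, and Palacios et al. (2025) for the normalized stable process. Gil-Leyva et al. (2026) extended these to all Pitman–Yor processes with positive discount. They showed that a regularly varying centering yields an *M-varying* tail, one that is squeezed between two regularly varying functions of equal index. They also stressed that regular variation does not follow, and named mixtures, hierarchical processes and general species sampling processes as directions for further work. Li et al. (2019) studied the logarithmic tail index of mixtures. None of these descriptions determines whether normalized maxima converge.

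In this paper we give necessary and sufficient conditions for that convergence. To our knowledge they are the first for Pitman–Yor and Dirichlet process mixtures. Domains of attraction of *deterministic* mixtures have been studied by, among others, Kang and Serfozo (1999), Shneina and Božin (2013), Rojas-Nandayapa and Xie (2018) and Valiquette et al. (2023). In that setting mixing can create an extreme value law: by the lemma of Breiman (1965), normal components with a regularly varying scale add up to a Fréchet-type tail. We show that Pitman–Yor mixing with positive discount cannot do this, whatever the kernel. The mixture has generalized Pareto excesses only if the components responsible for those excesses already have them individually, and with a common scale.

### 1.1 Background on species sampling mixtures

Throughout, a *species sampling process* (Pitman 1996) on a Polish space $\mathbb X$ is a random measure

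$$P=\sum_{j=1}^\infty\pi_j\delta_{\xi_j},\qquad \xi_j\overset{\rm iid}{\sim}P_0, \tag{1.1}$$

whose weights are all positive, sum to one, and are independent of the atoms. The centering measure $P_0$ is arbitrary and may have atoms.

The Pitman–Yor process $\mathrm{PYP}(\sigma,\theta,P_0)$ has $\pi_j=\nu_j\prod_{i<j}(1-\nu_i)$ with independent $\nu_j\sim\mathsf{Be}(1-\sigma,\theta+j\sigma)$, where $0\le\sigma<1$ is the discount and $\theta>-\sigma$. Discount zero gives the Dirichlet process.

Given a probability kernel $(K_\xi)_{\xi\in\mathbb X}$ on $\mathbb R$, put $k_x(\xi)=K_\xi\{(x,\infty)\}$. The mixture $F=\int K_\xi\,P(\mathrm d\xi)$ has tail function

$$\bar F(x)=\sum_j\pi_jk_x(\xi_j). \tag{1.2}$$

The choice $K_\xi=\delta_\xi$ gives back $P$.

### 1.2 Preview of some consequences

The table lists some special cases of our results. When the condition fails, $F$ almost surely belongs to no domain of attraction.

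| Mixing process | Kernel | $F$ is a.s. in a domain of attraction iff |
|---|---|---|
| Dirichlet | $N(\mu,1)$ | $\int\mu_+^2\,\mathrm dP_0<\infty$ |
| Hierarchical Dirichlet | $N(\mu,1)$ | $\int\log(1+\mu_+)\,\mathrm dP_0<\infty$ |
| Pitman–Yor, $\sigma>0$; $P_0$ has density $e^{-\psi}$, with $\psi$ convex and $C^1$ | $N(\mu,1)$ | $\psi'(\mu)/\sqrt{\log\mu}\to\infty$ |
| Pitman–Yor, $\sigma>0$ | Student $t_\alpha$ with scale $s$ | $\int s^{\alpha\sigma}\,\mathrm dP_0<\infty$ |
| Any process (1.1) with normal–inverse-gamma $P_0$ | $N(\mu,s^2)$ | never |
| Any process (1.1) on $\mathbb R$ | $\delta_\xi$ | never |

The fifth row includes the model of Escobar and West (1995). With fixed hyperparameters its prior mean is a Student distribution, which is in the Fréchet domain. Yet for almost every draw $F$, maxima of an iid sample from $F$ have no nondegenerate limit under any affine normalization.

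### 1.3 On domains of attraction and excesses

Let $\mathcal D_\gamma$ be the max-domain of attraction with extreme value index $\gamma\in\mathbb R$, and let $\mathcal D=\bigcup_\gamma\mathcal D_\gamma$. When $\bar F(x)>0$, define the *excess tail*

$$F^{[x]}(z)=\bar F(x+z)/\bar F(x),\qquad z\ge0.$$

Let $g_{\gamma,a}(z)=(1+\gamma z/a)_+^{-1/\gamma}$ be the generalized Pareto tail with scale $a>0$, read as $e^{-z/a}$ for $\gamma=0$. Write $\|\cdot\|$ for the supremum norm on $[0,\infty)$. By the theorem of Balkema and de Haan (1974) and Pickands (1975), if $F$ has right endpoint $x^*$, then

$$F\in\mathcal D_\gamma\iff\|F^{[x]}-g_{\gamma,a(x)}\|\to0\ \text{ as }x\uparrow x^*,\text{ for some scale function }a. \tag{1.3}$$

For $\Gamma>0$ we put $\mathcal G_\Gamma=\{g_{\gamma,a}:|\gamma|\le\Gamma,\ a>0\}$ and $\rho_\Gamma(A)=\inf_{g\in\mathcal G_\Gamma}\|A-g\|$.

### 1.4 Outline

Section 2 sets out three tools. The main theorems are stated in Section 3 and applied to particular kernels in Section 4. Section 5 describes what remains open. Proofs are in the Appendix.

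## 2 Stable representations and dominant atoms

### 2.1 Transport across thresholds

Fix $\sigma\in(0,1)$. Let $(w_j,\xi_j)$ be the points of a Poisson process with intensity

$$\Lambda(\mathrm dw,\mathrm d\xi)=\sigma w^{-1-\sigma}\,\mathrm dw\,P_0(\mathrm d\xi),$$

and put $S=\sum_jw_j\delta_{\xi_j}$. Then $S/S(\mathbb X)\sim\mathrm{PYP}(\sigma,0,P_0)$. Reweighting the law of $S$ by a constant multiple of $S(\mathbb X)^{-\theta}$ gives $\mathrm{PYP}(\sigma,\theta,P_0)$ (Pitman and Yor 1997, Proposition 14). Null sets therefore do not depend on $\theta$.

Define the *effective centering* $H$ by

$$\bar H(x)=\Big\{\int k_x(\xi)^\sigma P_0(\mathrm d\xi)\Big\}^{1/\sigma},$$

and let $x^*$ be its right endpoint. For $x<x^*$ define a probability measure and a discrepancy by

$$Q_x(\mathrm d\xi)=\Big\{\frac{k_x(\xi)}{\bar H(x)}\Big\}^\sigma P_0(\mathrm d\xi),\qquad d_x(\xi)=\|K_\xi^{[x]}-H^{[x]}\|.$$

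The discrepancy is defined $Q_x$-almost everywhere. Directly from the definitions,

$$\{H^{[x]}(z)\}^\sigma=\int\{K_\xi^{[x]}(z)\}^\sigma\,Q_x(\mathrm d\xi). \tag{2.1}$$

**Proposition 1 (Threshold transport)** *Let $P=S/S(\mathbb X)$ and $x<x^*$. The points $(w_jk_x(\xi_j)/\bar H(x),\,\xi_j)$ with $k_x(\xi_j)>0$ form a Poisson process with intensity $\sigma v^{-1-\sigma}\mathrm dv\,Q_x(\mathrm d\zeta)$. List them as $(v_i,\zeta_i)$ with $v_1>v_2>\cdots$, and put $\Sigma_x=\sum_iv_i$. Then*

$$F^{[x]}=\sum_i\frac{v_i}{\Sigma_x}K_{\zeta_i}^{[x]}. \tag{2.2}$$

*The $\zeta_i$ are iid with law $Q_x$ and independent of $(v_i)$, and the law of $(v_i)$ does not depend on $x$. The right endpoint of $F$ is a.s. $x^*$.*

This is the familiar invariance of stable Poisson weights under multiplication by marks (e.g., Bolthausen and Sznitman 1998), applied to exceedances.

The next result says that randomly weighting two different excess tails is unlikely to produce a generalized Pareto tail.

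**Proposition 2 (Anti-concentration)** *Fix $\Gamma,\varepsilon>0$. Let $A$ and $B$ be random tail functions of laws on $(0,\infty)$, measurable with respect to a $\sigma$-field $\mathcal H$. Let $p\in[0,1]$ be a random variable with conditional density $f$ given $\mathcal H$. Then*

$$\mathbb P\{\|A-B\|\ge\varepsilon,\ \rho_\Gamma(pA+(1-p)B)\le\eta\}\le\omega(\eta),$$

*where $\omega(\eta)\to0$ as $\eta\to0$, and $\omega$ depends only on $\Gamma$, $\varepsilon$ and the law of $f(p)$.*

### 2.2 Dominant atoms

For general weights we argue conditionally on them. We may then take them to be deterministic and ranked, $\pi_1\ge\pi_2\ge\cdots>0$. Put

$$b_j=\sum_i\min(1,\pi_i/\pi_j),$$

so that $b_j\ge j$.

**Proposition 3 (Dominant atoms)** *We always have $\sum_j1/b_j=\infty$. Further, let $\varepsilon\in(0,1)$ and $\delta>0$. Let $A_j\subset B_j$ be measurable sets with $\sum_jP_0(A_j)=\infty$ and $P_0(B_j)\le\delta/b_j$ for all large $j$. Then, with probability at least $1-2\delta/\varepsilon$, infinitely many $j$ satisfy*

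$$\xi_j\in A_j,\qquad\sum_{i\ne j}\pi_i\mathbb 1\{\xi_i\in B_j\}\le\varepsilon\pi_j. \tag{2.3}$$

The idea comes from random walks with infinite mean, in which a single step outweighs its predecessors infinitely often (Kesten 1970; Erickson 1973). Related growth results for processes with exchangeable increments are in Kallenberg (2005).

## 3 Statement of main results

### 3.1 Pitman–Yor mixtures

Call the kernel *hazard ordered* if there is $u<x^*$ such that, for every pair $\xi,\xi'$, either

$$k_y(\xi')k_x(\xi)\ge k_x(\xi')k_y(\xi)\quad\text{for all }u\le x\le y,$$

or the reverse inequality holds for all $u\le x\le y$. Examples are families with monotone likelihood ratio, location families with $\log\bar K$ concave, and scale families with $v\mapsto\log\bar K(e^v)$ concave.

When $H\in\mathcal D$, put $x_n=\inf\{x:\bar H(x)\le e^{-n}\}$ and consider the condition

$$\sum_{n}Q_{x_n}\{\xi:d_{x_n}(\xi)>\varepsilon\}<\infty\qquad\text{for every }\varepsilon>0. \tag{3.1}$$

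**Theorem 1 (Series test for Pitman–Yor mixtures)** *Let $P\sim\mathrm{PYP}(\sigma,\theta,P_0)$ with $0<\sigma<1$, and let $F$ be the mixture (1.2).*

*(a) For any kernel, if $H\in\mathcal D_\gamma$ and (3.1) holds, then a.s. $\|F^{[x]}-H^{[x]}\|\to0$ as $x\uparrow x^*$. In particular, $F\in\mathcal D_\gamma$ a.s.*

*(b) For any kernel, if $\mathbb P(F\in\mathcal D)>0$, then $H\in\mathcal D$ and $\int d_x\,\mathrm dQ_x\to0$ as $x\uparrow x^*$.*

*(c) For a hazard ordered kernel, if $\mathbb P(F\in\mathcal D)>0$, then (3.1) holds.*

*Thus, for a hazard ordered kernel, $F\in\mathcal D_\gamma$ a.s. if and only if $H\in\mathcal D_\gamma$ and (3.1) holds. If there is no such $\gamma$, then $F\notin\mathcal D$ a.s.*

The theorem covers the Fréchet, Gumbel and Weibull domains at once, and it asks for no regularity of $P_0$. Part (b) says that the components sampled by $Q_x$ must all have approximately the same generalized Pareto excess tail. Part (c) strengthens this from convergence in probability to complete convergence along the thresholds $x_n$.

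The ordering cannot be dropped from (c). For $x\ge1$, let $k_x(\xi)=2^{-\lfloor\log_2x\rfloor}$ if $x<\xi$, and $k_x(\xi)=1/x$ otherwise. Dominated convergence gives $\bar F(x)\sim\bar H(x)\sim1/x$. However, $K_\xi^{[x]}$ has a jump of size $1/2$ when $\xi>2x$, so (3.1) fails if $\int\log_+\xi\,\mathrm dP_0=\infty$.

Theorem 1 also holds for any prior with the same null sets as $\mathrm{PYP}(\sigma,0,P_0)$. Normalized generalized gamma processes of index $\sigma>0$ are of this kind, being exponential tilts of $S$. So is each measure in a finite hierarchy of Pitman–Yor processes with positive discounts, with $\sigma$ the product of the discounts. To see this, reduce each level to $\theta=0$ and use that a composition of independent stable subordinators is stable.

### 3.2 Location mixtures with Dirichlet-type weights

For a process (1.1), let $N(t)=\#\{j:\pi_j\ge e^{-t}\}$. We say that the weights are of *Dirichlet type* if $N(2t)=O(N(t))$ a.s. as $t\to\infty$. Examples are given in Section 4.2.

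**Theorem 2 (Moment test)** *Let $P$ be a species sampling process on $\mathbb R$ with weights of Dirichlet type. Let $K\in\mathcal D_\gamma$ have infinite right endpoint and a regularly varying scale function in (1.3). Put $\bar F(x)=\int\bar K(x-\mu)P(\mathrm d\mu)$ and $R=-\log\bar K$. Then, almost surely, $F\in\mathcal D_\gamma$ if*

$$\int N\{R(\mu)\}\,P_0(\mathrm d\mu)<\infty, \tag{3.2}$$

*and $F\notin\mathcal D$ otherwise.*

The assumption on $K$ holds throughout the Fréchet domain. It also holds for the normal, logistic, Laplace, gamma, Weibull and lognormal laws.

### 3.3 Arbitrary weights

The next theorem describes three failures that no choice of weights can repair.

**Theorem 3 (Universal obstructions)** *Let $P$ be any species sampling process (1.1).*

*(a) If $\mathbb X=\mathbb R$, then $P\notin\mathcal D$ a.s.*

*(b) Let $\xi=(\mu,s)\in\mathbb R\times(0,\infty)$, and let $K_\xi$ be the law of $\mu+sZ$, where $Z$ is nondegenerate and $\mathrm E|Z|^p<\infty$. Almost surely, the two-sided tail $T(x)=F\{y:|y|>x\}$ is not regularly varying with index $-\alpha$ for any $\alpha\in[0,p)$.*

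*(c) Let $K_{(\mu,s)}=N(\mu,s^2)$. Suppose that $P_0(s>t)\asymp t^{-\alpha}$ as $t\to\infty$, for some $\alpha>0$, and that under $P_0$ we have $\mathrm E(|\mu|^p\mid s)\le C_p(1+s)^p$ for every $p>0$. Then $F\notin\mathcal D$ a.s.*

By (a), the M-variation established by Gil-Leyva et al. (2026) can never be improved to regular variation.

Part (b) shows that Breiman's lemma has no almost sure counterpart for these priors. For instance, Theorem 4(a) in the first preprint version of Palacios et al. (2025) asserts regular variation for stable process scale mixtures. For an Erlang kernel of fixed shape, that conclusion fails with probability one.

Part (c) covers the normal–inverse-gamma centering in both its conjugate and its independent form.

### 3.4 The posterior

Suppose that the $K_\xi$ have densities with respect to a common $\sigma$-finite measure, and that the marginal likelihood of the observed sample is positive and finite. The posterior is then absolutely continuous with respect to the prior. Every almost sure statement above therefore holds under the posterior, at every sample size. Hyperpriors are handled by conditioning on the hyperparameters.

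If a Pitman–Yor process is used without a kernel, its posterior beyond the sample maximum is a random multiple of another Pitman–Yor process, for non-atomic $P_0$ (Pitman 1996, Corollary 20). Theorem 3(a) thus applies to this posterior too.

## 4 Illustrations

### 4.1 Positive discount

**Corollary 1 (Normal location mixtures)** *Let $P\sim\mathrm{PYP}(\sigma,\theta,P_0)$ with $\sigma>0$, and let $K_\mu=N(\mu,1)$.*

*(a) If $\int e^{t\mu}\mathrm dP_0=\infty$ for some $t>0$, then $F\notin\mathcal D$ a.s.*

*(b) Let $P_0$ have density $e^{-\psi}$, with $\psi$ convex and $C^1$ on $\mathbb R$. If $\psi'(\mu)/\sqrt{\log\mu}\to\infty$ as $\mu\to\infty$, then $F\in\mathcal D_0$ a.s. Otherwise $F\notin\mathcal D$ a.s.*

A heavy-tailed centering therefore rules out an extreme value limit for this model. The proof also shows that the necessary conditions of Theorem 1(b) hold in part (b) whenever $\psi'\to\infty$. The threshold $\sqrt{\log\mu}$ comes from the summability in (3.1).

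**Corollary 2 (Student scale mixtures)** *Let $P\sim\mathrm{PYP}(\sigma,\theta,P_0)$ on $(0,\infty)$ with $\sigma>0$. Let $k_x(s)=\bar K(x/s)$, where $K$ is the Student law with $\alpha$ degrees of freedom. If $\int s^{\alpha\sigma}\mathrm dP_0<\infty$, then $F\in\mathcal D_{1/\alpha}$ a.s. Otherwise $F\notin\mathcal D$ a.s.*

### 4.2 Dirichlet and hierarchical Dirichlet processes

**Example 1 (Stationary sticks)** Let $\pi_j=\nu_j\prod_{i<j}(1-\nu_i)$, where $(\nu_j)$ is stationary and $\log\nu_1$ and $\log(1-\nu_1)$ are integrable. This includes the Dirichlet process. By the ergodic theorem, $-j^{-1}\log\pi_j$ has a positive finite limit a.s., so $N(t)\asymp t$. Condition (3.2) becomes

$$\int\log\{1/\bar K(\mu)\}\,P_0(\mathrm d\mu)<\infty.$$

This asks for integrability of $\mu_+^2$ for the normal kernel, of $\mu_+$ for the logistic and Laplace kernels, and of $\log(1+\mu_+)$ for Student kernels. The last is the one-sided form of the classical condition for a Dirichlet process to have a mean (Feigin and Tweedie 1989).

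**Example 2 (Hierarchical Dirichlet process)** Let $P'=\sum_jp_j\delta_{\xi_j}\sim\mathrm{PYP}(0,\theta_0,P_0)$ and $P\mid P'\sim\mathrm{PYP}(0,\theta,P')$, as in Teh et al. (2006). Then $P$ has the form (1.1), with weights proportional to conditionally independent gamma variables of shapes $\theta p_j$.

Write these variables as $G_j\exp\{-E_j/(\theta p_j)\}$, with $G_j$ gamma of shape $1+\theta p_j$ and $E_j$ standard exponential. The Borel–Cantelli lemma gives $|\log G_j|+|\log E_j|=O(\log j)$, while $-\log p_j\sim j/\theta_0$. Hence $\log\log(1/\pi_j)\sim j/\theta_0$ and $N(t)\sim\theta_0\log t$. For the normal kernel, (3.2) reads $\int\log(1+\mu_+)\,\mathrm dP_0<\infty$.

## 5 Closing remarks

For a random distribution, having a heavy tail and having an extreme value limit are quite different properties. With the normal kernel and a $t_5$ centering, a Dirichlet location mixture is in the Gumbel domain. The Pitman–Yor mixture with the same ingredients is in no domain, however small its positive discount. If a Fréchet limit is wanted, Theorem 3(b) and Corollary 2 indicate that it should be built into the kernel.

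Two gaps remain. For unordered kernels, Theorem 1 gives a necessary condition and a sufficient condition that do not coincide. For Dirichlet-type weights, our exact test covers location mixtures only. It would also be of interest to treat multivariate domains of attraction, and priors whose weights depend on the atoms, which lie outside the scope of Theorem 3.

## Appendix

The letters $c$ and $C$ denote positive constants that may change between occurrences. In arguments conditional on the weights they may depend on the weights. We write $\Phi$ for the standard normal law and $\lambda$ for its hazard rate. Recall that $\lambda$ is increasing, that $u\le\lambda(u)\le u_++1$, and that $\inf_{u\ge0}\lambda'(u)>0$.

### Appendix A. Auxiliary lemmata

Lemma 1 collects standard facts (de Haan and Ferreira 2006, Chapter 1; Embrechts et al. 1997, Chapter 3). Lemma 3 uses the truncated mean device of Erickson (1973).

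**Lemma 1** *Let $F\in\mathcal D_\gamma$ have right endpoint $x^*$. Then $F$ has no atom at $x^*$, and $\bar F(x-)/\bar F(x)\to1$ as $x\uparrow x^*$. If $x^*=\infty$, then one of the following holds:*

*(i) $\gamma>0$ and $\bar F$ is regularly varying with index $-1/\gamma$;*

*(ii) $\gamma=0$, $\bar F$ decays faster than every power, $a(x)/x\to0$, and $a$ may be chosen continuous.*

**Lemma 2** *If $g_1,g_2,g_3$ are generalized Pareto tails and $g_2=qg_1+(1-q)g_3$ with $0<q<1$, then $g_1=g_3$.*

*Proof* Suppose that $g_1$ has a smaller endpoint than $g_3$. Then $g_2=(1-q)g_3$ between the two endpoints. By analyticity this persists down to $z=0$, where it is false. By symmetry, all three endpoints coincide.

If the common endpoint $z^*$ is finite, the three functions are powers of $1-z/z^*$, and distinct powers are linearly independent. If it is infinite, each function is the Laplace transform of a gamma law or of a point mass. Distinct laws of these kinds are also linearly independent. In either case $g_1=g_3$. □

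**Lemma 3** *Let $0\le Y<\infty$ have infinite mean, and let $L>0$. There is a sequence $(y_j)$ such that $y_j/j\to\infty$, $\sum_j\mathbb P(Y>y_j)=\infty$, and $\mathbb P(Y>\kappa y_j)\le1/(\kappa Lj)$ for all $\kappa\in(0,1]$ and all large $j$.*

*Proof* Put $m(y)=\mathrm E\min(Y,y)$. Both $m(y)$ and $y/m(y)$ are continuous, nondecreasing and unbounded. For large $j$ choose $y_j$ with $y_j/m(y_j)=Lj$. Then $y_j/j\to\infty$, and Markov's inequality for $\min(Y,y_j)$ gives the last claim.

On $\{Y>0\}$, monotonicity gives $Y/m(Y)\ge\min(Y,v)/m(v)$ for every $v>0$. Hence, for every $y>0$,

$$\mathrm E\{Y/m(Y);\,Y>y\}\ge\lim_{v\to\infty}\frac{m(v)-y}{m(v)}=1.$$

So $\mathrm E\{Y/m(Y);\,Y>1\}=\infty$. Since $Y/m(Y)>Lj$ implies $Y>y_j$, the series diverges. □

### Appendix B. Proofs on transport and dominant atoms

#### Proof of Proposition 1

When $k_x(\xi)>0$, the set $\{w:wk_x(\xi)/\bar H(x)>v\}$ has mass $v^{-\sigma}\{k_x(\xi)/\bar H(x)\}^\sigma$ under $\sigma w^{-1-\sigma}\mathrm dw$. The mapping theorem for Poisson processes gives the stated intensity, and its product form gives the independence claims.

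Formula (2.2) follows from $k_{x+z}(\xi)=k_x(\xi)K_\xi^{[x]}(z)$. For each rational $x$ we have, a.s., $\bar F(x)>0$ if and only if $\bar H(x)>0$. This identifies the endpoint. □

#### Proof of Proposition 2

For deterministic $A$ and $B$, let

$$I_\eta(A,B)=\{p\in[0,1]:\rho_\Gamma(pA+(1-p)B)\le\eta\}.$$

Let $\Delta(\eta)$ be the supremum of the Lebesgue measure of this set over all pairs with $\|A-B\|\ge\varepsilon$. By conditioning on $\mathcal H$, the probability in the proposition is at most $\mathbb P\{f(p)>M\}+M\Delta(\eta)$ for every $M$. It therefore suffices to show that $\Delta(\eta)\to0$.

Suppose not. Then there are $\delta>0$ and pairs $A_n,B_n$ such that $I_{1/n}(A_n,B_n)$ has measure greater than $\delta$. Each of these sets contains three points with consecutive gaps at least $\delta/4$. Approximating the three corresponding mixtures gives $g_{1n},g_{2n},g_{3n}\in\mathcal G_\Gamma$ and $q_n\in[\delta/4,1-\delta/4]$ with

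$$\|g_{2n}-q_ng_{1n}-(1-q_n)g_{3n}\|\to0,\qquad\liminf_n\|g_{1n}-g_{3n}\|\ge\varepsilon\delta/2.$$

Rescale the argument so that $g_{2n}$ has scale one. Pass to a subsequence along which $q_n\to q$, the three shape parameters converge, and the other two scales converge in $[0,\infty]$. Let $g_2$ be the limit of $g_{2n}$.

If the scale of $g_{1n}$ tended to $\infty$, we would have $g_2\ge q$ everywhere. If it tended to $0$, we would have $g_2\le1-q$ on $(0,\infty)$. Both are impossible, and the same reasoning applies to $g_{3n}$. Thus all three sequences converge to generalized Pareto tails, uniformly because the limits are continuous. The limits satisfy $g_2=qg_1+(1-q)g_3$ and $g_1\ne g_3$, contradicting Lemma 2. □

#### Proof of Proposition 3

The sequence $b_j$ is nondecreasing. The sequence $\pi_jb_j=\sum_i\min(\pi_i,\pi_j)=j\pi_j+\sum_{i>j}\pi_i$ is nonincreasing. Hence, for every $n$,

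$$\sum_{j>n/2}\frac1{b_j}\ge\frac{n\pi_n/2+\sum_{j>n}\pi_j}{\pi_nb_n}\ge\frac12,$$

so the series diverges.

Take $n$ so large that $P_0(B_j)\le\delta/b_j\le1/2$ for $j\ge n$. The index $J=\min\{j\ge n:\xi_j\in A_j\}$ is a.s. finite. Given $J=j$, each $\xi_i$ with $i\ne j$ has law at most $2P_0$. Therefore

$$\mathrm E\Big[\sum_{i\ne j}\min(1,\pi_i/\pi_j)\mathbb 1\{\xi_i\in B_j\}\ \Big|\ J=j\Big]\le2b_jP_0(B_j)\le2\delta.$$

With conditional probability at least $1-2\delta/\varepsilon$ the sum is at most $\varepsilon$. Since $\varepsilon<1$, no term is then truncated, and (2.3) holds. So (2.3) holds for some $j\ge n$ with probability at least $1-2\delta/\varepsilon$. Let $n\to\infty$. □

### Appendix C. Proofs of main results

#### Proof of Theorem 1

By Section 2.1 we may take $P=S/S(\mathbb X)$. Whenever $H\in\mathcal D$, Lemma 1 gives $x_n<x^*$, $x_n\uparrow x^*$ and $\bar H(x_n)\sim e^{-n}$.

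**(a)** Fix $\varepsilon>0$. Applying (2.2) at $x_n$ gives

$$\|F^{[x_n]}-H^{[x_n]}\|\le\varepsilon+\sum_i\frac{v_i}{\Sigma_{x_n}}\mathbb 1\{d_{x_n}(\zeta_i)>\varepsilon\}.$$

The last sum has expectation $Q_{x_n}(d_{x_n}>\varepsilon)$, so it tends to zero a.s. by (3.1). Hence $\|F^{[x_n]}-H^{[x_n]}\|\to0$ a.s.

For $x_n\le x<x_{n+1}$,

$$F^{[x]}(z)=F^{[x_n]}(x-x_n+z)\big/F^{[x_n]}(x-x_n),$$

and likewise for $H$. Both denominators are at least $e^{-1}+o(1)$. So $\|F^{[x]}-H^{[x]}\|\to0$ a.s., and (1.3) applies.

**(b)** Let $E_\Gamma$ be the event that $F\in\mathcal D_\gamma$ for some $|\gamma|\le\Gamma$. Choose $\Gamma$ with $\beta=\mathbb P(E_\Gamma)>0$. On $E_\Gamma$ we have $\rho_\Gamma(F^{[x]})\to0$.

*Step 1: each leading component is close to the mixture.* Fix $i$, and write (2.2) as $pA+(1-p)B$ with $p=v_i/\Sigma_x$ and $A=K_{\zeta_i}^{[x]}$. Let $\mathcal H$ be generated by all the $\zeta_l$ and by the $v_l$ with $l\ne i$. Then $A$ and $B$ are $\mathcal H$-measurable.

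The $v_l^{-\sigma}$ are the arrival times of a unit Poisson process. Given $\mathcal H$, the $i$th arrival is uniform between its two neighbours, the left one being $0$ if $i=1$. So $p$ has a conditional density $f$, and the law of $f(p)$ does not depend on $x$. Since $\|A-F^{[x]}\|\le\|A-B\|$, Proposition 2 yields

$$\limsup_{x\uparrow x^*}\mathbb P\big(E_\Gamma,\ \|K_{\zeta_i}^{[x]}-F^{[x]}\|\ge\varepsilon\big)\le\inf_{\eta>0}\omega(\eta)=0.$$

*Step 2: $Q_x$ concentrates.* Fix $m\in\mathbb N$ and $\varepsilon>0$. By Step 1, for $x$ near $x^*$ the event

$$\rho_\Gamma(K_{\zeta_1}^{[x]})\le2\varepsilon,\qquad\|K_{\zeta_i}^{[x]}-K_{\zeta_1}^{[x]}\|\le2\varepsilon\quad(2\le i\le m+1)$$

has probability at least $\beta/2$. The $\zeta_i$ are iid with law $Q_x$. Conditioning on $\zeta_1$, we find a point $\zeta$ such that

$$\rho_\Gamma(K_\zeta^{[x]})\le2\varepsilon,\qquad Q_x\{\xi:\|K_\xi^{[x]}-K_\zeta^{[x]}\|\le2\varepsilon\}\ge(\beta/2)^{1/m}.$$

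Consequently

$$\inf_{g\in\mathcal G_\Gamma}\int\|K_\xi^{[x]}-g\|\,Q_x(\mathrm d\xi)\le4\varepsilon+1-(\beta/2)^{1/m}.$$

As $m$ and $\varepsilon$ are arbitrary, there are deterministic $g_x\in\mathcal G_\Gamma$ with $\int\|K_\xi^{[x]}-g_x\|\,\mathrm dQ_x\to0$. By (2.1), $\|H^{[x]}-g_x\|\to0$. Together with (2.2), this gives

$$\mathrm E\|F^{[x]}-H^{[x]}\|\le\int d_x\,\mathrm dQ_x\to0. \tag{C.1}$$

*Step 3: $H\in\mathcal D$.* Let $\gamma(F)$ be the index of $F$ on $E_\Gamma$. By (C.1), every sequence of thresholds tending to $x^*$ has a subsequence along which $\|F^{[x]}-H^{[x]}\|\to0$ a.s. Along this subsequence, $\inf_a\|H^{[x]}-g_{\gamma(F),a}\|\to0$ a.s. on $E_\Gamma$.

By convergence of types, such a limit relation can hold for only one index. So $\gamma(F)$ is a.s. equal to a constant $\gamma$ on $E_\Gamma$. The original sequence was arbitrary, and therefore $H\in\mathcal D_\gamma$.

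**(c)** Keep $\Gamma$ from (b), so that $H\in\mathcal D$ and (C.1) holds. Suppose that the series in (3.1) diverges for some $\varepsilon\in(0,1)$. Define

$$C_n=\big\{(w,\xi):1\le wk_{x_n}(\xi)/\bar H(x_n)\le2,\ d_{x_n}(\xi)>\varepsilon\big\}.$$

Then $\Lambda(C_n)=(1-2^{-\sigma})Q_{x_n}(d_{x_n}>\varepsilon)$, so $\Lambda(C_n)\le1$ and $\sum_n\Lambda(C_n)=\infty$.

*Step 1: the sets $C_n$ have bounded overlap.* Choose integers $h$ and $n_0$ such that $x_{n_0}\ge u$ and $\bar H(x_{n+h})/\bar H(x_n)\le\varepsilon/2$ for $n\ge n_0$. Suppose that $(w,\xi)$ lies in $C_{n_1},\dots,C_{n_m}$, where $n_0\le n_1<\cdots<n_m$. On $[x_{n_1},x_{n_m}]$ we have $k_x(\xi)>0$, and we put

$$r(x)=\Big\{\frac{\bar H(x)}{wk_x(\xi)}\Big\}^\sigma=w^{-\sigma}\int\Big\{\frac{k_x(\xi')}{k_x(\xi)}\Big\}^\sigma P_0(\mathrm d\xi').$$

By the ordering, each integrand is monotone in $x$. Splitting the integral accordingly gives $r=r_\uparrow+r_\downarrow$, with both terms nonnegative, $r_\uparrow$ nondecreasing and $r_\downarrow$ nonincreasing. Since $2^{-\sigma}\le r(x_{n_i})\le1$, the total variation of $r$ on $[x_{n_1},x_{n_m}]$ is at most

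$$r_\uparrow(x_{n_m})+r_\downarrow(x_{n_1})\le2.$$

Now take $n=n_i$ with $n+h\le n_m$. If $K_\xi^{[x_n]}$ and $H^{[x_n]}$ were within $\varepsilon/2$ of each other on $[0,x_{n+h}-x_n]$, both would lie in $[0,\varepsilon]$ afterwards. This would contradict $d_{x_n}(\xi)>\varepsilon$. Since

$$K_\xi^{[x_n]}(z)=H^{[x_n]}(z)\{r(x_n)/r(x_n+z)\}^{1/\sigma},$$

there is $y\in[x_n,x_{n+h}]$ with $|\{r(x_n)/r(y)\}^{1/\sigma}-1|>\varepsilon/2$. As $r(x_n)\ge2^{-\sigma}$, the variation of $r$ on $[x_n,x_{n+h}]$ is at least a constant $\kappa=\kappa(\varepsilon,\sigma)>0$.

At least $m-h$ of the indices $n_i$ qualify, and each interval $[x_l,x_{l+1}]$ is used at most $h$ times. Hence $(m-h)\kappa\le2h$. No point therefore lies in more than $M=h+2h/\kappa$ of the sets $C_n$, $n\ge n_0$.

*Step 2: a point in $C_n$ spoils the generalized Pareto approximation.* Let $X_n$ be the number of Poisson points in $C_n$, and assume $\Lambda(C_n)>0$. The Mecke equation (Last and Penrose 2017, Theorem 4.1) gives

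$$\mathrm E\big[X_n\mathbb 1\{\rho_\Gamma(F^{[x_n]})\le\eta\}\big]=\Lambda(C_n)\,\mathbb P\big\{\rho_\Gamma\big(pK_\zeta^{[x_n]}+(1-p)F^{[x_n]}\big)\le\eta\big\}.$$

Here $p=V/(V+\Sigma_{x_n})$, the variable $V$ has density proportional to $v^{-1-\sigma}$ on $[1,2]$, and $\zeta\sim Q_{x_n}(\cdot\mid d_{x_n}>\varepsilon)$. The variables $V$, $\zeta$ and the Poisson process are independent.

By (C.1), $\|K_\zeta^{[x_n]}-F^{[x_n]}\|\ge\varepsilon/2$ with probability tending to one. Apply Proposition 2 with $\mathcal H$ generated by $\zeta$ and the Poisson process. The law of $(V,\Sigma_{x_n})$ does not depend on $n$, so neither does $\omega$. Thus

$$\mathbb P\{X_n\ge1,\ \rho_\Gamma(F^{[x_n]})\le\eta\}\le\Lambda(C_n)\{\omega(\eta)+o(1)\}.$$

*Step 3: conclusion.* Fix $L>0$. For $n\ge n_0$ choose $n'$ with $L\le\sum_{l=n}^{n'}\Lambda(C_l)\le L+1$. By Step 1, the union of these sets has intensity at least $L/M$, so it contains no Poisson point with probability at most $e^{-L/M}$. By Step 2,

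$$\mathbb P\{\rho_\Gamma(F^{[x_l]})\le\eta\text{ for all }l\ge n\}\le e^{-L/M}+(L+1)\{\omega(\eta)+o(1)\}.$$

Letting $n\to\infty$ gives $\mathbb P(E_\Gamma)\le e^{-L/M}+(L+1)\omega(\eta)$. Now let $\eta\to0$ and then $L\to\infty$. We obtain $\mathbb P(E_\Gamma)=0$, a contradiction. □

#### Proof of Theorem 2

Condition on the ranked weights, and denote the atoms by $\mu_j$.

We first note that $R(2x)=O(R(x))$. If $\gamma>0$, this follows from $R(x)\sim\gamma^{-1}\log x$. If $\gamma=0$, then $R(x+a(x))-R(x)\to1$, where $a$ is regularly varying and $a(x)=o(x)$. Counting steps of length $a$ gives

$$R(2x)-R(x)\asymp x/a(x)\asymp R(x)-R(x/2)\le R(x).$$

Also, $N$ grows at most polynomially, so $\sum_j\pi_j^{1/2}<\infty$.

*Case 1: (3.2) holds.* Fix $\varepsilon\in(0,1/2)$ and $M>1$. The doubling properties of $N$ and $R$ give

$$\sum_j\mathbb P\{\mu_j>0,\ \pi_j\ge e^{-MR(\mu_j/\varepsilon)}\}=\int_{\mu>0}N\{MR(\mu/\varepsilon)\}\,\mathrm dP_0<\infty.$$

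By the Borel–Cantelli lemma, for large $x$ every atom with $\mu_j>\varepsilon x$ has $\pi_j<e^{-MR(x)}$. These atoms have total weight at most $e^{-MR(x)/2}\sum_j\pi_j^{1/2}$. On the other hand,

$$\bar F(x)\ge\pi_1\bar K(x-\mu_1)\ge\pi_1e^{-R(2x)}$$

for large $x$. If $M$ is large enough, these atoms therefore contribute $o(\bar F(x))$ to $\bar F(x)$.

The atoms with $\mu_j<-\varepsilon x$ contribute at most $\bar K(x-\mu_1)P\{(-\infty,-\varepsilon x)\}$ for large $x$, which is also $o(\bar F(x))$.

For $|\mu|\le\varepsilon x$, the excess tail of the component is $K^{[x-\mu]}$. By (1.3) and the uniform convergence theorem for regularly varying functions, it lies within $C\varepsilon+o(1)$ of $g_{\gamma,a(x)}$, uniformly in such $\mu$. Letting $\varepsilon\to0$ along a sequence shows that $\|F^{[x]}-g_{\gamma,a(x)}\|\to0$ a.s.

*Case 2: (3.2) fails.* Put $t_j=-\log\pi_j$. Since $N(t_j/2)<j$, doubling gives

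$$N(2t_j)\le Cj,\qquad b_j=\int_0^\infty e^{-v}N(t_j+v)\,\mathrm dv\le Cj.$$

Let $\varphi=N\circ R$, and choose $\kappa\in(0,1)$ such that $\varphi(\mu/2)\ge\kappa\varphi(\mu)$ for large $\mu$. Apply Lemma 3 to $Y=\varphi(\mu)$ with $\mu\sim P_0$. Then apply Proposition 3 with

$$A_j=\{\varphi>y_j\},\qquad B_j=\{\varphi>\kappa y_j\},\qquad\delta=C/(\kappa L).$$

With probability at least $1-2\delta/\varepsilon$, (2.3) holds for infinitely many $j$. Along these indices $\mu_j\to\infty$.

Take a large such $j$. Every atom $\mu_i\ge\mu_j/2$ lies in $B_j$, so those with $i\ne j$ have total weight at most $\varepsilon\pi_j$. Moreover, $\varphi(\mu_j/4)>\kappa^2y_j>N(2t_j)$. Hence $R(\mu_j/4)>2t_j$, that is, $\bar K(\mu_j/4)<\pi_j^2\le\varepsilon\pi_j$. It follows that

$$0\le\bar F(x)/\pi_j-\bar K(x-\mu_j)\le2\varepsilon\qquad\text{for all }x\ge3\mu_j/4.$$

With $x=3\mu_j/4$ and $z=\mu_j/6$ we get

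$$F^{[x]}(z)\ge1-3\varepsilon,\qquad F^{[x]}(2z)\le3\varepsilon. \tag{C.2}$$

Let $L\to\infty$. Almost surely, for every rational $\varepsilon\in(0,1)$, there are arbitrarily large $x$ at which (C.2) holds for some $z$. But for any fixed index $\gamma'$ and small enough $\varepsilon$, no $g=g_{\gamma',a}$ satisfies both $g(z)\ge1-4\varepsilon$ and $g(2z)\le4\varepsilon$. By (1.3), $F\notin\mathcal D$. □

#### Proof of Theorem 3

Condition on the ranked weights.

**(a)** Write $\xi_j=q(U_j)$, where the $U_j$ are iid uniform and $q$ is the nonincreasing upper quantile function of $P_0$. Apply Proposition 3 to the $U_j$ with $A_j=B_j=(0,\delta/b_j)$, and let $\delta\to0$. Note that $\xi_i>\xi_j$ implies $U_i<U_j$. Almost surely, for every $\varepsilon>0$, there are therefore atoms $\xi_j$ tending to the right endpoint of $P$ with

$$P\{(\xi_j,\infty)\}\le\varepsilon P\{\xi_j\}. \tag{C.3}$$

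By Lemma 1, $P\notin\mathcal D$.

**(b)** Put $W=|\mu|+s$ and $G(x)=P(W>x)$. If $z_1\ne z_2$ are in the support of $Z$, then $\max_i|\mu+sz_i|$ is a norm in $(\mu,s)$. This observation and Markov's inequality give, uniformly in $(\mu,s)$,

$$\mathbb P(|\mu+sZ|>cW)\ge c,\qquad\mathbb P(|\mu+sZ|>x)\le C(W/x)^p.$$

Suppose that $T$ is regularly varying with index $-\alpha>-p$. The first bound gives $G(x)\le T(cx)/c=O(T(x))$. The second bound and Karamata's theorem give, for fixed $\eta>0$,

$$T(x)\le G(\eta x)+Cx^{-p}\int_0^{\eta x}v^{p-1}G(v)\,\mathrm dv\le G(\eta x)+\{C\eta^{p-\alpha}+o(1)\}T(x).$$

Choosing $\eta$ small shows that $G\asymp T$. Thus $G$ is everywhere positive and $G(x/2)=O(G(x))$. This contradicts (C.3) for the species sampling process with atoms $W_j$.

**(c)** For $t,M\ge1$ put

$$D(t,M)=\{|\mu|>M\max(s,t)\},\qquad V(t)=\{s>t,\ |\mu|\le M_0s\}.$$

Markov's inequality, applied conditionally on $s$, shows that for a large constant $M_0$ and any $p>\alpha$,

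$$P_0\{V(t)\}\asymp t^{-\alpha},\qquad P_0\{D(t,M)\}\le CM^{-p}t^{-\alpha},\qquad P_0(W>t)\le Ct^{-\alpha}. \tag{C.4}$$

The right endpoint of $F$ is infinite, so there are two cases to exclude.

*Case 1: the Fréchet domain.* Apply Proposition 3 with

$$t_j=(Cb_j/\delta)^{1/\alpha},\qquad B_j=\{W>t_j\},\qquad A_j=V(t_j)\cap\{s\le C_0t_j\}.$$

Here $C_0>1$ is so large that $P_0(A_j)\asymp t_j^{-\alpha}$, which makes $\sum_jP_0(A_j)$ diverge. Let $j$ satisfy (2.3), put $C_1=(1+M_0)C_0$, and take $x=Lt_j$ with $L>C_1$.

Atom $j$ and all atoms outside $B_j$ have $W\le C_1t_j$. Beyond $x$, their components have hazard rate at least $(L-C_1)/(C_1^2t_j)$. The remaining atoms have total weight at most $\varepsilon\pi_j$, whereas $\bar F(x)\ge\pi_j\bar\Phi(L+M_0)$. Thus

$$\frac{\bar F(2x)}{\bar F(x)}\le e^{-L(L-C_1)/C_1^2}+\frac{\varepsilon}{\bar\Phi(L+M_0)}.$$

Let $\delta\to0$, then $\varepsilon\to0$, then $L\to\infty$. We find that $\liminf_x\bar F(2x)/\bar F(x)=0$ a.s., which excludes regular variation.

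*Case 2: the Gumbel domain.* If $A\subset B$ and $P_0(B)>0$, then $P(B)>0$ a.s. Conditioning on which atoms fall in $B$ gives

$$\mathrm E\{P(A)/P(B)\}=P_0(A)/P_0(B). \tag{C.5}$$

For arbitrary $A$, apply this identity to $A\subset A\cup B$ and use Markov's inequality. For $\tau\in(0,1]$ we get

$$\mathbb P\{P(A)>\tau P(B)\}\le\frac{2P_0(A)}{\tau P_0(B)}. \tag{C.6}$$

Let $\Omega_t$ be the event that

$$P\{V(4t)\}\ge c_0P(s>t/2),\qquad P\{D(t,2^l)\}\le2^{-l}P\{V(2^lt)\}\quad\text{for all }l\ge l_0. \tag{C.7}$$

By (C.4) and (C.5), the first inequality holds with probability at least $c_0$, for a small $c_0>0$ and all $t\ge2$. By (C.4) and (C.6), the second fails with probability at most $C\sum_{l\ge l_0}2^{l(1+\alpha-p)}$. This is below $c_0/2$ if $p>\alpha+1$ and $l_0$ is large.

Hence, with probability at least $c_0/2$, $\Omega_t$ occurs for infinitely many integers $t$. Any fixed atom eventually lies outside all the sets in (C.7), so this is a tail event. By Kolmogorov's zero–one law it has probability one. The scales $s_j$ are also a.s. unbounded. Fix an outcome with both properties, and suppose that $F\in\mathcal D_0$ with continuous scale function $a$.

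The function $xa(x)$ is unbounded. Otherwise, iterating $\bar F(x+a(x))/\bar F(x)\to e^{-1}$ would give $\bar F(x)\le e^{-cx^2}$ along a sequence tending to infinity. This is impossible because the $s_j$ are unbounded.

For large $t$ we can therefore choose $x=x(t)\to\infty$ with $xa(x)=t^2$. Put $z=x/t$ and $a=a(x)=t/z$. Then $z\to\infty$ by Lemma 1. We let $t\to\infty$ through integers for which $\Omega_t$ occurs.

Choose $l$ with $z/20<2^l\le z/10$. Each component in $V(2^lt)$ exceeds $x$ with probability at least $\bar\Phi(20+M_0)$. By (C.7), the components in $D(t,2^l)$ then contribute $o(\bar F(x))$ to $\bar F(x)$. All other components satisfy $|\mu|\le z\max(s,t)/10$, and we divide them into three classes.

1. If $s\le t/2$, the hazard rate beyond $x$ is at least $0.9x/s^2\ge3/a$. The excess tail at $ya$ is at most $e^{-3y}$.

2. If $t/2<s\le2t$, then $(x-\mu)/s\ge0.4z$. This class contributes at most $P(s>t/2)\bar\Phi(0.4z)$ to $\bar F(x)$. Since $\bar F(x)\ge P\{V(4t)\}\bar\Phi(z/4+M_0)$, the contribution is $o(\bar F(x))$ by (C.7).

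3. If $s>2t$, then $(x-\mu)/s\le0.6z$. For fixed $y$ and large $t$, the hazard rate on $[x,x+ya]$ is at most $(0.6z+2)/(2t)\le1/(2a)$. The excess tail at $ya$ is at least $e^{-y/2}$.

Let $q_t$ be the share of the third class in $\bar F(x)$. For every fixed $y>0$,

$$q_te^{-y/2}\le F^{[x]}(ya)\le q_t+e^{-3y}+o(1),$$

and the middle term tends to $e^{-y}$. The left inequality, with $y$ arbitrarily large, forces $q_t\to0$. The right inequality then gives $e^{-y}\le e^{-3y}$, which is false. □

#### Proof of Corollary 1

The kernel is hazard ordered because $\bar\Phi$ is log-concave. Write $u=x-\mu$, so that $K_\mu^{[x]}=\Phi^{[u]}$. This tail is pointwise decreasing in $u$, and $\|\Phi^{[u]}-g_{0,1/u}\|\to0$ as $u\to\infty$.

**(a)** No truncated normal law is generalized Pareto. As $u\to-\infty$, the law with tail $\Phi^{[u]}$, rescaled by $|u|$, tends to the point mass at one. By compactness, $\inf_{u\le u_0}\rho_\Gamma(\Phi^{[u]})>0$ for all $u_0$ and $\Gamma$.

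If $\mathbb P(F\in\mathcal D)>0$, Theorem 1(b) therefore forces $u\to\infty$ in $Q_x$-probability. By (2.1), $H^{[x]}(1)\to0$, so $\bar H$ decays faster than every exponential. Since $\bar H(x)^\sigma\ge2^{-\sigma}P_0(\mu>x)$, all positive exponential moments of $P_0$ are finite.

**(b)** If $\psi'$ is bounded above, (a) applies. Assume then that $\psi'\to\infty$. Under $Q_x$, the variable $u$ has a concave log-density $\ell$ with

$$\ell'(u)=\psi'(x-u)-\sigma\lambda(u).$$

Its mode $z=z(x)$ solves $\psi'(x-z)=\sigma\lambda(z)$. The function $z(x)$ is continuous and nondecreasing, and both $z$ and $\mu_x=x-z$ tend to infinity.

For $0<h\le z$ and $v\ge0$, concavity and $\inf_{u\ge0}\lambda'(u)>0$ give

$$\ell(z\pm(h+v))-\ell(z\pm v)\le\ell(z\pm h)-\ell(z)\le-ch^2.$$

Integrating over $v$ yields

$$Q_x(|u-z|>h)\le e^{-ch^2}. \tag{C.8}$$

Taking $h=1$ shows that $e^{\ell(z)}\ge c$. If $z\le x/3$ and $x$ is large, then $\ell'\ge-3z$ on $[z,2z]$. In that case, for fixed $\varepsilon\in(0,1)$,

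$$Q_x(u-z>\varepsilon z)\ge ce^{-3z(\varepsilon z+1)}\ge e^{-4\varepsilon z^2}. \tag{C.9}$$

By (C.8), $u/z\to1$ in $Q_x$-probability. By (2.1), $\|H^{[x]}-g_{0,1/z}\|\to0$, so $H\in\mathcal D_0$. In view of the properties of $\Phi^{[u]}$ noted above, (3.1) is now equivalent to

$$\sum_nQ_{x_n}(|u/z(x_n)-1|>\varepsilon)<\infty\qquad\text{for all }\varepsilon\in(0,1). \tag{C.10}$$

For large $x$ we have $e^{-Cx^2}\le\bar H(x)\le e^{-x}$, and so $c\sqrt n\le x_n\le Cn$.

If $z(x_n)^2/\log n\to\infty$, then (C.8) gives (C.10). Otherwise $z(x_n)^2\le A\log n$ for some $A$ and infinitely many $n$. For large such $n$, (C.9) applies at every $x_l$ with $n/2\le l\le n$. These terms add up to at least $n^{1-4\varepsilon A}/2$, so (C.10) fails for small $\varepsilon$.

Thus (3.1) holds if and only if $z(x)^2/\log x\to\infty$. Finally, $\psi'(\mu_x)\sim\sigma z$, and $\log\mu_x\le\log x\le\log\mu_x+\log z$ for large $x$. As $\mu_x$ tends continuously to infinity, the condition is equivalent to $\psi'(\mu)^2/\log\mu\to\infty$. Apply Theorem 1. □

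#### Proof of Corollary 2

Put $q=\alpha\sigma$. If $\int s^q\,\mathrm dP_0<\infty$, the mapping argument of Proposition 1, with $s^\alpha$ in place of $k_x$, gives $\int s^\alpha\,\mathrm dP<\infty$ a.s. For $x>0$ we have $x^\alpha\bar K(x/s)\le Cs^\alpha$, and this quantity tends to $cs^\alpha$. Dominated convergence gives $\bar F(x)\sim cx^{-\alpha}\int s^\alpha\,\mathrm dP$, so $F\in\mathcal D_{1/\alpha}$.

Conversely, suppose that $\mathbb P(F\in\mathcal D)>0$. The kernel is hazard ordered on $x>0$, because the logarithm of the absolute value of a Student variable has a log-concave density. By Theorem 1, $H\in\mathcal D_\gamma$ for some $\gamma$, and (3.1) holds. We have

$$\bar H(x)^\sigma\asymp x^{-q}m(x),\qquad m(x)=\int\min(s,x)^q\,\mathrm dP_0.$$

In particular $\bar H(x)\ge cx^{-\alpha}$. By Lemma 1, $\gamma>0$, and hence $x_{n+1}/x_n\to e^\gamma$.

Now $H^{[x]}(x)\to2^{-1/\gamma}<1$, whereas $K_s^{[x]}(x)\to1$ as $s/x\to\infty$. So (3.1) implies that $\sum_nQ_{x_n}(s>Mx_n)<\infty$ for some $M\ge1$. For large $n$,

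$$\frac{m(Mx_{n+1})}{m(Mx_n)}-1\le C\,\frac{x_n^qP_0(s>Mx_n)}{m(x_n)}\le C\,Q_{x_n}(s>Mx_n).$$

The product of the ratios on the left therefore converges. Thus $m$ is bounded, that is, $\int s^q\,\mathrm dP_0<\infty$. □
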